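\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\qc}{\mathrm{qc}}
\newcommand{\ind}{\mathrm{ind}}

\title{Field Transfer: A Short Proof That Quantile Coupling\\ Lowers the Flow Matching Loss Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smallest loss attainable in Flow Matching depends on how noise is paired with data. Kim, Cho and Kim proved that their one-sided quantile coupling lowers this floor, relative to independent pairing, by at least the whole irreducible variance in the selected directions. Their proof inverts quantile maps, compares conditional expectations under nested $\sigma$-fields, and analyzes a posterior law. We give a proof that needs none of these steps. An explicit substitution turns any velocity field for the independent coupling into a field for the quantile coupling, with zero error in the selected directions and the same error in all others. The inequality is the mean square of this identity, and its strictness follows from Fubini's theorem. The construction also gives the companion straightness theorem without its density assumption.
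\end{abstract}

\section{Introduction}

Flow Matching (FM) learns a generative model by predicting the velocity of a segment from noise to data, given a single point on that segment \citep{Lip23}. When segments with different velocities pass through one point, no predictor is exact, and the loss has a positive floor. The height of the floor is determined by the coupling of the two endpoints.

\citet{Kim26} introduced the quantile coupling (QC), which builds the noise from the data. In $k$ orthogonal directions, called slices, the noise takes the same quantile as the data point. In the other directions it is independent Gaussian noise. Their main result, Theorem~2 of that paper, states that QC has no irreducible variance on the slices, and that its floor lies below the independent floor by at least the slice part of the latter, which is positive.

In this paper, we ask whether the two floors can be compared without studying the optimal QC predictor. They can, because an upper bound on an infimum needs only a competitor. We obtain one by \textbf{field transfer}: read the slice velocity from the QC state, rebuild the state that independent noise would have produced, and evaluate the independent model there.

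Our contributions are the following.
\begin{itemize}
\item We prove the full theorem of \citet{Kim26}, with one pathwise identity in place of the separate variance comparisons.
\item We prove that the gap is strictly positive without using conditional laws.
\item We derive their straightness theorem from the same construction, assuming only that the slice distribution functions are continuous.
\end{itemize}

\section{Related Work}

\paragraph{The original proof.}
The closest work, and the only earlier proof we know, is Appendix~A.4 of \citet{Kim26}. Two ingredients below come from it: the QC state determines the slices of the data point, and the two couplings can share their noise off the slices. That proof uses these facts to order conditional variances. We use them to write down a field. No result of that paper is assumed here.

\paragraph{Monotone transport and straight flows.}
It is classical that the segments of a monotone coupling do not cross \citep{McC97}. \citet[Theorem~3.10]{Liu23} show that straight couplings on the line are monotone, and they also note that straight flows satisfy the inviscid Burgers equation. \citet{Fuk26} express the optimal transport velocity through a proximal map and establish its Lipschitz regularity at interior times. Our scalar equation for the slice velocity is the familiar implicit solution by characteristics, written in terms of the two distribution functions.

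\paragraph{Loss floors of the independent coupling.}
The description of the floor as a conditional variance is standard; see \citet{Hel26}, who also evaluate it in a Gaussian model. \citet[Appendix~B.8]{Che26} prove that the total floor is positive when the source density is positive and the target is not a point mass. Like \citet{Kim26}, they show that the posterior is equivalent to the data law. We also rely on positivity of the density, but use it only to identify null sets.

\paragraph{Comparison of experiments.}
An observer who can simulate another observer's data can run that observer's decision rule. This is the elementary direction of the comparison theory of \citet{Bla53}. Field transfer is an application of that idea.

\section{Method}

\subsection{Preliminaries: Flow Matching and Quantile Coupling}

Let $\pi$ be the law of a square-integrable pair $(x_0,x_1)$ in $\R^d\times\R^d$. Put $x_t=(1-t)x_0+tx_1$ and $Y=x_1-x_0$. The training time is drawn independently from a density $q$ on $[0,1]$ that is positive almost everywhere. For a Borel field $v$, the loss is
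\[
\cL^\pi(v)=\E_{t\sim q,\,\pi}\|v(x_t,t)-Y\|^2 .
\]
At a fixed time $t$, the irreducible variance and its component along a unit vector $u$ are
\[
\cF^\pi_t=\E\|Y-\E[Y\mid x_t]\|^2,\qquad
\cF^\pi_t(u)=\E\big(u^\top Y-\E[u^\top Y\mid x_t]\big)^2 .
\]

Fix orthonormal directions $u_1,\dots,u_k$ with $1\le k\le d$, and extend them to an orthonormal basis. In this basis we write $x=(x^\parallel,x^\perp)\in\R^k\times\R^{d-k}$ and $x^j=u_j^\top x$. Let $\gamma_n$ be the standard Gaussian law on $\R^n$, and let $\Phi$ be the distribution function of $\gamma_1$. Take independent $X\sim p_1$ and $\epsilon\sim\gamma_d$, let $F_j$ be the distribution function of $X^j$, and set
\[
Z_j=\Phi^{-1}\big(F_j(X^j)\big),\qquad e=(Z_1,\dots,Z_k,\ \epsilon^\perp).
\]
The QC coupling is the law of $(e,X)$, and the independent coupling is the law of $(\epsilon,X)$. We mark them by the superscripts $\qc$ and $\ind$. When the two are compared, $(x_t,Y)$ refers to the QC pair and $(\tilde x_t,\tilde Y)$ to the independent pair.

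We assume only that $X$ and the $Z_j$ are square integrable. In \citet{Kim26} the $F_j$ are continuous, so each $Z_j$ is standard Gaussian and the condition on it is automatic.

\subsection{Field Transfer}\label{sec:transfer}

\subsubsection*{Construction}

For $y\in\R$ and $0<t<1$, the function
\begin{equation}\label{eq:D}
D_j(w;y,t)=F_j\big(y+(1-t)w\big)-\Phi(y-tw)
\end{equation}
is strictly increasing in $w$, with limits $-1$ and $1$. Let
\[
h_j(y,t)=\sup\{w\in\mathbb Q: D_j(w;y,t)<0\}
\]
be the point where it changes sign. This is a countable supremum, so $h_j$ is Borel. Write $h(x,t)=(h_j(x^j,t))_{j\le k}$. Along a QC path, $D_j(Y^j;x_t^j,t)=F_j(X^j)-\Phi(Z_j)=0$, and therefore
\begin{equation}\label{eq:read}
h(x_t,t)=Y^\parallel .
\end{equation}

Given a field $v$ and a vector $z\in\R^k$, define the \emph{transferred field} $v_z$ by
\begin{equation}\label{eq:transfer}
\begin{aligned}
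T_z(x,t)&=\Big((1-t)z+t\big[x^\parallel+(1-t)h(x,t)\big],\ \ x^\perp\Big),\\
v_z(x,t)&=\Big(h(x,t),\ \ v^\perp\big(T_z(x,t),t\big)\Big).
\end{aligned}
\end{equation}
Its values at $t=0$ and $t=1$ do not affect the loss and may be set to zero.

\subsubsection*{Geometric Interpretation}

Pivot a line about the point $(t,y)$. As its slope $w$ grows, its data end rises and its noise end falls, so at most one slope puts both ends at the same quantile. That slope is $h_j$. The map $T_z$ keeps the data end of the line, which is the bracket in \eqref{eq:transfer}, and moves the noise end to $z$.

\section{Theoretical Analysis}

Both results concern the population coupling with fixed directions. They are due to \citet[Theorems~2 and~3]{Kim26}, the second under a stronger hypothesis. The proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Loss floor of the quantile coupling]\label{t:floor}
Every square-integrable coupling $\pi$ satisfies $\inf_v\cL^\pi=\int_0^1q(t)\,\cF^\pi_t\,dt$. For QC, we have $\cF_t^{\qc}(u_j)=0$ for all $j\le k$ and $0<t<1$, and
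\[
\inf_v\cL^{\qc}\ \le\ \inf_v\cL^{\ind}-\sum_{j=1}^k\int_0^1q(t)\,\cF^{\ind}_t(u_j)\,dt\ <\ \inf_v\cL^{\ind}.
\]
The $j$-th term of the sum is strictly positive whenever $\Var(u_j^\top X)>0$.
\end{theorem}

By \eqref{eq:read}, the optimal QC field $v^*$ can be taken to have slice part $h$ everywhere. We use this version, which agrees with the explicit slice field of \citet{Kim26}. A trajectory is a solution of $\dot y_t=v^*(y_t,t)$ that is continuous on $[0,1]$ and locally absolutely continuous on $(0,1)$.

\begin{theorem}[Straight slices]\label{t:straight}
Suppose that $F_j$ is continuous. Along every trajectory, $y_t^j$ is affine in $t$. If $y_0\sim\gamma_d$, then $y_1^j$ has the law of $X^j$. Two QC paths with distinct $j$-th projections do not meet in that slice for $0<t\le1$. If $F_j$ is strictly increasing on $\{0<F_j<1\}$, they do not meet at $t=0$ either.
\end{theorem}

The original hypothesis is that $X^j$ has a continuous positive density on an interval. It implies both conditions on $F_j$.

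\section{Discussion}

The complete proof of Theorem~\ref{t:floor} consists of the construction in Section~\ref{sec:transfer} and Appendix~\ref{app:floor}. Table~\ref{tab:compare} shows what it replaces. Conditional expectation enters only through the standard formula for the floor and the definition of $\cF_t^\pi$. The comparison of the two couplings is a substitution.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of Theorem~\ref{t:floor}.}
\label{tab:compare}
\begin{tabular}{p{0.14\textwidth}p{0.47\textwidth}p{0.28\textwidth}}
\toprule
Task & \citet{Kim26} & This paper\\
\midrule
Slice velocity & Quantile map, its almost-sure inversion identity, and the inverse of its interpolation & Zero of the increasing function \eqref{eq:D}\\
\addlinespace
Inequality & Identification of the QC $\sigma$-field, enlargement of the independent one, monotonicity of residuals, removal of an independent conditioning variable, and reassembly with the slices & Mean square of the identity \eqref{eq:key}\\
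\addlinespace
Strictness & Conditional variance formula, Bayes' rule, and equivalence of posterior and prior & Fubini's theorem\\
\bottomrule
\end{tabular}
\end{table}

Identity \eqref{eq:key} also says more than the theorem, since it holds sample by sample and for every field $v$, optimal or not. Its scope is limited in the same way as the original result. The field $v_z$ depends on the directions and on the population functions $F_j$, so it gives no bound for a model that is trained on redrawn directions without observing them, and none for sample quality.

\section{Conclusion}

A field for the independent coupling can be run inside the quantile coupling with its slice errors set to zero and its other errors unchanged. The floor inequality of \citet{Kim26} is the average of this fact. The scalar equation that makes the transfer possible also gives straightness along the slices.

\begin{thebibliography}{9}

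\bibitem[Blackwell(1953)]{Bla53}
D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24(2):265--272, 1953.

\bibitem[Chen and Levine(2026)]{Che26}
P.~Chen and S.~Levine. Scaling online optimal transport minibatches for flow matching. arXiv:2610.18838, 2026.

\bibitem[Fukumizu et~al.(2026)]{Fuk26}
K.~Fukumizu, W.~Huang, H.~Bao, S.~Xu, and N.~Chandramoorthy. Flow matching from viewpoint of proximal operators. arXiv:2602.12683, 2026.

\bibitem[Helbling et~al.(2026)]{Hel26}
A.~Helbling, S.~Gutierrez Hernandez, B.~Hoover, D.~H. Chau, and P.~Ram. What time is it? How data geometry makes time conditioning optional for flow matching. arXiv:2605.08344, 2026.

\bibitem[Kim et~al.(2026)]{Kim26}
J.-Y. Kim, S.-Y. Cho, and H.-G. Kim. One-sided quantile coupling for flow matching. arXiv:2608.00978, 2026.

\bibitem[Lipman et~al.(2023)]{Lip23}
Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le. Flow matching for generative modeling. In \emph{ICLR}, 2023.

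\bibitem[Liu et~al.(2023)]{Liu23}
X.~Liu, C.~Gong, and Q.~Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. In \emph{ICLR}, 2023. Numbering as in arXiv:2209.03003.

\bibitem[McCann(1997)]{McC97}
R.~J. McCann. A convexity principle for interacting gases. \emph{Advances in Mathematics}, 128(1):153--179, 1997.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{t:floor}}\label{app:floor}

\begin{proof}
The formula for the floor is ordinary least squares. For any $\pi$, the loss is minimized by the $L^2$ projection $v^*(x_t,t)=\E[Y\mid x_t,t]$, which equals $\E[Y\mid x_t]$ at almost every fixed $t$.\footnote{Let $A$ be $\R^d$ or a box with rational corners. Then $\int_I q(t)\,\E[(Y-v^*(x_t,t))\mathbf 1_A(x_t)]\,dt=0$ for every Borel $I\subseteq[0,1]$. So for almost every $t$ the inner expectation vanishes for all of these countably many $A$, and they form a generating $\pi$-system.} The equality $\cF^{\qc}_t(u_j)=0$ is immediate from \eqref{eq:read}.

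\medskip\noindent\emph{Step 1: the inequality.}
By \eqref{eq:read}, the bracket in \eqref{eq:transfer} equals $X^\parallel$ at $x=x_t$. The two couplings share $X$ and $\epsilon^\perp$, so $T_{\epsilon^\parallel}(x_t,t)=\tilde x_t$ and $Y^\perp=\tilde Y^\perp$. Hence, for every field $v$,
\begin{equation}\label{eq:key}
v_{\epsilon^\parallel}(x_t,t)-Y=\big(0,\ \ v^\perp(\tilde x_t,t)-\tilde Y^\perp\big).
\end{equation}
Let $v$ be the minimizer of $\cL^{\ind}$, and take mean squares with $t\sim q$. Since $\epsilon^\parallel$ is independent of $(e,X,t)$, the left side becomes an average of QC losses:
\begin{align*}
\inf\cL^{\qc}\ \le\ \int\cL^{\qc}(v_z)\,\gamma_k(dz)
&=\E\big\|v^\perp(\tilde x_t,t)-\tilde Y^\perp\big\|^2\\
&=\inf\cL^{\ind}-\sum_{j=1}^k\int_0^1q(t)\,\cF^{\ind}_t(u_j)\,dt .
\end{align*}

\noindent\emph{Step 2: strictness.}
Suppose that $\cF_t^{\ind}(u_j)=0$ for some $t<1$. Then $X^j=\tilde x_t^j+(1-t)\tilde Y^j$ equals $\psi(\tilde x_t)$ almost surely, for some Borel function $\psi$. By Fubini's theorem, for $p_1$-almost every $x$,
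\[
\psi\big(tx+(1-t)\epsilon\big)=x^j\quad\text{almost surely}.
\]
As $\epsilon$ has a positive density, $\psi$ equals the constant $x^j$ Lebesgue-almost everywhere. This can hold for only one constant, so $\Var(X^j)=0$. Thus $\Var(X^j)>0$ makes the $j$-th term positive. Finally, $\Var(X^j)>0$ holds whenever QC is defined, because a constant $X^j$ would give $Z_j=\Phi^{-1}(1)=\infty$.
\end{proof}

The times $0$ and $1$ carry no weight in the loss, but the QC slice variance vanishes there too. Indeed, $X^j$ determines $Z_j$, and $X^j=\inf\{b:F_j(b)\ge\Phi(Z_j)\}$ almost surely.

\subsection{Proof of Theorem~\ref{t:straight}}

\begin{proof}
Call a line $\ell(t)=(1-t)a+tb$ \emph{matched} if $\Phi(a)=F_j(b)$. The $j$-th projection of every QC path is matched. Since $F_j$ is continuous, \eqref{eq:D} has exactly one zero. So exactly one matched line passes through $y$ at a given time $t\in(0,1)$, and its slope is $h_j(y,t)$.

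\medskip\noindent\emph{Non-crossing.}
For two matched lines, $a<a'$ implies $F_j(b)<F_j(b')$ and hence $b<b'$. Thus distinct matched lines have $b\ne b'$, and
\begin{equation}\label{eq:sep}
|\ell(t)-\ell'(t)|=(1-t)|a-a'|+t|b-b'|,
\end{equation}
which is positive for $t>0$. If $F_j$ is strictly increasing on $\{0<F_j<1\}$, then $b\ne b'$ also forces $a\ne a'$.

\medskip\noindent\emph{Straightness.}
The slopes of $\ell$ and $\ell'$ differ by at most $|a-a'|+|b-b'|$. By \eqref{eq:sep}, $h_j(\cdot,t)$ is therefore Lipschitz with constant $1/\min(t,1-t)$. Gr\"onwall's inequality shows that a solution of $\dot\eta=h_j(\eta,t)$ on $(0,1)$ is determined by its value at $t=\frac12$. Matched lines are solutions, so $y_t^j$ is the matched line through $y^j_{1/2}$. By continuity, this holds on all of $[0,1]$.

\medskip\noindent\emph{Generated marginals.}
It follows that $F_j(y_1^j)=\Phi(y_0^j)$, which is uniform on $(0,1)$ when $y_0\sim\gamma_d$. For every $b\in\R$,
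\[
\{F_j(y_1^j)<F_j(b)\}\subseteq\{y_1^j\le b\}\subseteq\{F_j(y_1^j)\le F_j(b)\}.
\]
Both outer events have probability $F_j(b)$, so $y_1^j$ has distribution function $F_j$.
\end{proof}

\end{document}
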